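# Ray conditions for pollution-free stochastic optimization of radiated turbofan noise on uniformly refined meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite elements of fixed degree lose the Helmholtz pressure at high frequency unless the number of points per wavelength grows. We prove that risk-averse acoustic liner design can escape this pollution effect. We use the model of Yang and Gunzburger on a piecewise smooth domain in two or three dimensions, with radiated power as the noise measure. The wavenumber is $k=K\kappa$, where $\kappa$ is random with a bounded density, and the mesh is a uniform refinement of a fixed curved mesh. Suppose that almost every ray emitted by the fan avoids the edges and tangencies of that fixed mesh and is eventually absorbed. Then the expected noise is computed to any prescribed accuracy when $Kh\le c$, with $c$ independent of $K$ and of the impedance in a compact set. If the rays also do not return to the source in phase space, the same holds for the conditional value-at-risk and for the cost of the optimized liner. No stability bound is assumed, and the domain may trap other rays. Counterexamples show that, for the risk, neither the non-return condition nor the mesh structure can be omitted. The interior energy is covered after a small complex frequency shift, provided that the exact problem is uniformly stable.

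**Keywords:** stochastic Helmholtz equation; conditional value-at-risk; pollution effect; defect measures; acoustic liner

## 1. Introduction

The lining of a turbofan inlet has to work for sound speeds and fan sources that are known only approximately. Yang and Gunzburger [1] therefore treat the wavenumber and the source amplitude as random, and select the liner impedance by minimizing the conditional value-at-risk (CVaR) [2] of the noise. Their computations follow the engineering rule of ten points per wavelength. Their finite element analysis, however, needs $k^2h\ll1$ and a star-shapedness condition. This leaves open whether a design computed with a fixed number of points per wavelength can be trusted as the frequency grows.

The computed pressure cannot be trusted, because phase errors accumulate [3, 4]. For elements of degree $m$, the best available condition for a small relative error is that $C_{\rm sol}(kh)^{2m}$ be small, where $C_{\rm sol}\gtrsim k$ is the norm of the scaled solution operator [5, 6]; see the survey [7]. Trapping can make $C_{\rm sol}$ exponentially large, although in scattering problems it is polynomially bounded for most $k$ [8]. Pollution can be removed by letting the degree grow with $k$, under strong regularity and polynomial stability assumptions [9, 10]. Without a resolution condition the Galerkin matrix can even be singular [11].

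A designer needs the distribution of the radiated power, and has little use for the phase. We show that, under two conditions on the rays emitted by the fan, the standard method of any fixed degree computes this power without pollution on uniformly refined meshes. The error is small in the mean over the random inputs, uniformly in the impedance. For linear elements in three dimensions, $O(K^3)$ unknowns thus suffice for the CVaR problem. The pressure estimates above require at least of order $K^{9/2}$ unknowns, and the analysis in [1] requires of order $K^6$. We also find that risk-neutral and risk-averse design behave differently. Rays that return to the source leave the expected power unpolluted, but they can make the computed CVaR too small.

The closest earlier result is due to Markowich, Pietra and Pohl [12], who used Wigner measures to find grid conditions for the convergence of observables of difference schemes for Schrödinger equations. Related methods describe discrete waves on smoothly mapped grids [13]. For exact solutions, reflection laws for defect measures are proved in [14, 15, 16], and null sets of singular rays are discarded in [17]. The use of a complex frequency to compute a frequency average is known in optical design [18]. Our proof adds two ingredients. One is a reflection and transmission law for Galerkin solutions that needs only $kh\to0$. The other is a passivity inequality, valid for every Galerkin space, that takes the place of a stability estimate when $k$ is random.

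Section 2 formulates the problem and the ray conditions, and Section 3 states the results. Section 4 gives the counterexamples. The main proofs are in Section 5.

## 2. The stochastic optimization problem

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. As in [1], its boundary consists of the fan $\Gamma_1$, the liner $\Gamma_2$, the far-field boundary $\Gamma_4\ne\emptyset$, and rigid parts $\Gamma_3\cup\Gamma_5$. We write $\Gamma_{\rm r}=\Gamma_2\cup\Gamma_4$. The fan lies in the plane $x_d=0$, whose points are denoted by $y$.

The impedance $\xi$ ranges over a compact set $\Xi\subset\{\Re\xi>0\}$. Put $b=1/\xi$ on $\Gamma_2$, $b=1$ on $\Gamma_4$, and $b=0$ elsewhere. The pressure is $p=\mu u$, where
$$
-\Delta u-k^2u=0\ \text{ in }D,\qquad u=g_K\ \text{ on }\Gamma_1,\qquad \partial_nu-ikbu=0\ \text{ on }\partial D\setminus\Gamma_1. \tag{1}
$$
Complex conjugation gives the sign convention of [1]. The problem is uniquely solvable for every $k>0$ [1, Theorem 1].

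We take $k=K\kappa$ with a nominal wavenumber $K\ge1$. The random variable $\kappa\in[1,2]$ has a bounded density, and the amplitude $\mu$ is a bounded complex random variable. They need not be independent.

### 2.1. Finite element discretization

We assume that $\overline D$ is a conforming union of finitely many *cells*. Each cell is the image of a reference cell under a map that is a $C^\infty$ diffeomorphism on a neighborhood of it. The reference cell is either the unit cube or the simplex $\{0\le x_1\le\dots\le x_d\le1\}$. The two parametrizations of a common face differ by an affine map. A *face* always means a relatively open $(d-1)$-dimensional face of a cell, and each $\Gamma_j$ is a union of closures of faces. Any simplicial mesh of a polyhedron that resolves the $\Gamma_j$ is an example.

For $1/h\in\mathbb N$, subdivide the reference cell into the cubes, or the Freudenthal simplices, of the grid $h\mathbb Z^d$. Let $V_h\subset H^1(D)$ be the mapped Lagrange space of fixed degree $m\ge1$. Let $I_h$ be its nodal interpolant, and let $V_h^\circ$ be the subspace with zero trace on $\Gamma_1$. The value $h=0$ denotes the exact problem, with $V_0=H^1(D)$ and $I_0$ the identity.

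Fix $\chi_0\in C_c^\infty(\mathbb R)$ with $\chi_0(0)=1$, and call $G=g_K(y)\chi_0(Kx_d)$ the *lift* of $g_K$. For $\Im z\ge0$, $z\neq0$, set
$$
a_z(u,v)=\frac iz\int_D\nabla u\cdot\nabla\bar v-iz\int_Du\bar v+\int_{\Gamma_{\rm r}}bu\bar v, \tag{2}
$$
and define $u_h(z)$ by
$$
u_h(z)\in I_hG+V_h^\circ,\qquad a_z(u_h(z),v)=0\quad\forall v\in V_h^\circ. \tag{3}
$$
At $z=k$ this is the standard Galerkin method for (1). For $\Im z>0$ the form is coercive, so $u_h(z)$ exists and is holomorphic in $z$. For $h>0$ the determinant of the system is rational in $z$. Hence $u_h(k)$ exists for all but finitely many real $k$, and so almost surely.

### 2.2. The conditional value-at-risk of the radiated power

The power leaving through the far-field boundary is
$$
X_h=|\mu|^2W_h(K\kappa),\qquad W_h(z)=\int_{\Gamma_4}|u_h(z)|^2 .
$$
For $\beta\in(0,1)$ and $\gamma\ge0$, the design problem is to minimize over $\Xi$
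$$
J_h(\xi)=\tfrac12\mathrm{CVaR}_\beta[X_h]+\tfrac\gamma2|\xi|^2,\qquad 
\mathrm{CVaR}_\beta[X]=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac{\mathbb E[X-\alpha]^+}{1-\beta}\Big\}.
$$
The last formula, from [2], implies
$$
\big|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[X']\big|\le\frac{\mathbb E|X-X'|}{1-\beta}. \tag{4}
$$
In [1] noise is measured by $\int_D|p|^2$ instead. We treat that quantity in Theorem 3.

### 2.3. The fan source and its rays

Write $\|\cdot\|$ for the $L^2$ norm, $\|v\|_{j,\hbar}^2=\sum_{|\alpha|\le j}\|(\hbar\partial)^\alpha v\|^2$, and $\mathrm{Op}_\hbar(\varphi)=\varphi(y,-i\hbar\nabla)$. We assume that $g_K$ is defined on $\mathbb R^{d-1}$ and has a defect measure $\nu$:
$$
\sup_{K\ge1}\|g_K\|_{2,1/K}<\infty,\qquad 
\lim_{K\to\infty}\langle\mathrm{Op}_{1/K}(\varphi)g_K,g_K\rangle=\int\varphi\,d\nu\quad\forall\varphi\in C_c^\infty . \tag{5}
$$
The part of $\nu$ over $\Gamma_1$ is assumed to be carried by
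$$
\mathcal H=\{(y,\eta):\ y\text{ lies in a face of }\Gamma_1,\ |\eta|<1\}.
$$
The basic example is $g_K=ae^{iK\psi}$, with $a\in C_c^\infty$ and a smooth real $\psi$ satisfying $|\nabla\psi|<1$ on $\Gamma_1$. Its measure is $|a|^2dy\,\delta_{\eta=\nabla\psi(y)}$. A fixed smooth profile corresponds to $\psi=0$.

Let $\Sigma$ be the set of pairs $\omega=(x,\theta)$, where $x$ lies in a face and $\theta$ is a unit vector transversal to it, pointing into $D$ if $x\in\partial D$. Let $\vartheta\in[0,\pi/2)$ be the angle between $\theta$ and the normal line.

The segment issuing from $\omega$ first meets the boundary of the cell it enters after a length $\ell(\omega)>0$. Let $\Sigma'$ be the set of $\omega$ for which it arrives transversally at a face. For $\omega\in\Sigma'$, define $\mathcal B\omega\in\Sigma$ by continuing straight at an interior face and reflecting specularly at $\partial D$. The map $\mathcal B$ is injective. The fraction of power retained at $\omega$ is
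$$
\tau=|R|^2,\qquad R=\frac{\cos\vartheta-b}{\cos\vartheta+b}\quad\text{over }\Gamma_{\rm r}, \tag{6}
$$
and $\tau=1$ elsewhere.

A ray $\omega_j=\mathcal B^j\omega$ *ends* if it hits $\Gamma_4$ perpendicularly, where $\tau=0$. We call it *absorbed* if it is defined until it ends, or if it is defined for all $j$ and the sum of $\cos\vartheta$ over its hits on $\Gamma_{\rm r}$ diverges. Since $\tau\le1-c\cos\vartheta$ over $\Gamma_{\rm r}$, an absorbed ray has $\prod_j\tau(\omega_j)=0$ for every $\xi\in\Xi$.

For given $\kappa$, identify $(y,\eta)\in\mathcal H$ with the inward unit vector at $y$ whose tangential part is $\eta/\kappa$. The emitted power is then the measure $\nu_\kappa=\cos\vartheta\cdot\nu|_{\mathcal H}$ on $\Sigma$.

**Assumption 1.** For almost every $\kappa\in[1,2]$, $\nu_\kappa$-almost every ray is absorbed.

**Assumption 2.** For almost every $\kappa\in[1,2]$ there is a Borel set $S\subset\Sigma$ of full $\nu_\kappa$-measure such that no ray starting in $S$ visits $S$ again.

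Rays may return to the fan under Assumption 2. For a fixed profile, it suffices that almost no normal ray comes back perpendicularly.

Geometrical acoustics predicts the radiated power
$$
W_*(\kappa,\xi)=\int T\,d\nu_\kappa,\qquad 
T(\omega)=\sum_{j\ge1:\ \omega_j\text{ over }\Gamma_4}\big(1-\tau(\omega_j)\big)\prod_{1\le i<j}\tau(\omega_i). \tag{7}
$$

## 3. Frequency-uniform accuracy of the discrete optimization problem

Constants may depend on the cells, the degree, the family $g_K$, the set $\Xi$ and the law of $(\kappa,\mu)$. They never depend on $K$, $h$ or $\xi$.

**Theorem 1.** *Let Assumption 1 hold. For every $\varepsilon>0$ there is $c>0$ such that the following holds for all $K\ge1$, all $h$ with $Kh\le c$, and all $\xi\in\Xi$.*

*(a) $|\mathbb EX_h-\mathbb EX_0|\le\varepsilon$.*

*(b) If Assumption 2 also holds, then $\mathbb E|X_h-X_0|\le\varepsilon$. Consequently, for every $\beta\in(0,1)$,*
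$$
\big|\mathrm{CVaR}_\beta[X_h]-\mathrm{CVaR}_\beta[X_0]\big|\le\frac{\varepsilon}{1-\beta},\qquad
J_0(\xi)-\inf_\Xi J_0\le J_h(\xi)-\inf_\Xi J_h+\frac{\varepsilon}{1-\beta}.
$$

Thus a liner that is optimal for the discrete problem is nearly optimal for the exact one, at every frequency. The reason is that both problems have the same high-frequency limit.

**Theorem 2.** *Let $K_n\to\infty$, $K_nh_n\to0$ and $\xi_n\to\xi$ in $\Xi$, where $h_n=0$ is allowed. Under Assumption 1, the functions $\kappa\mapsto W_{h_n}(K_n\kappa)$ converge to $W_*(\cdot,\xi)$ weakly in $L^1(1,2)$. Under Assumptions 1 and 2 they converge strongly.*

For the interior energy, put $Z_h^\sigma=|\mu|^2\|u_h(K\kappa+i\sigma)\|^2$. The noise measure of [1] is $Z_0^0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For each fixed $\sigma>0$, Theorem 1(b) holds with $Z_h^\sigma$ and $Z_0^\sigma$ in place of $X_h$ and $X_0$, with $c$ depending on $\sigma$. Suppose in addition that, for all $k\ge1$ and $\xi\in\Xi$,*
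$$
k\|v\|\le C\big(\|\Delta v+k^2v\|+\|\partial_nv-ikbv\|_{L^2(\Gamma_{\rm r})}\big) \tag{8}
$$
*for weak solutions $v\in V_0^\circ$ with $L^2$ data and $\partial_nv=0$ on $\Gamma_3\cup\Gamma_5$. Then $\mathbb E|Z_0^\sigma-Z_0^0|\le C\sqrt\sigma$ for $0<\sigma\le1$.*

Condition (8) follows from the stability assumption of [1] when its constant is independent of $k$. It concerns only the exact problem. Under it, choosing first $\sigma$ and then $c$ gives a pollution-free method for the objective of [1].

The ray conditions are generic in the following sense. Null sets in $\Sigma$ refer to the measure $\cos\vartheta\,dx\,d\theta$.

**Proposition 1.** *Suppose that almost every ray leaving $\Gamma_1$ meets $\Gamma_{\rm r}$ at least once. Let $g_K=ae^{iK\psi}$ with $\psi=\psi_0+v\cdot y+t|y|^2/2$ and $\psi_0$ smooth. Assumption 1 holds for almost every $(v,t)$ for which $|\nabla\psi|<1$ on $\Gamma_1$. So does Assumption 2 if the periodic rays form a null set, which is the case when $D$ is a polygon or a polyhedron.*

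*Proof.* The lines that meet the relative boundary of a face, or are tangent to a face, depend on $2d-3$ parameters. Hence $\Sigma\setminus\Sigma'$ is null. The map $\mathcal B$ preserves the finite measure $\cos\vartheta\,dx\,d\theta$. Poincaré recurrence for the sets $\{\cos\vartheta>1/j\}$ over $\Gamma_{\rm r}$ shows that almost every ray meeting $\Gamma_{\rm r}$ is absorbed. For fixed $(t,\kappa)$ the map $(y,v)\mapsto(y,\nabla\psi(y))$ is a diffeomorphism, so Fubini's theorem gives Assumption 1.

Now fix $\kappa$ and a nonperiodic ray $(y,\eta)$, with later departures $(y_j,\eta_j)$ from the fan. If $\eta=\nabla\psi(y)$ and $\eta_j=\nabla\psi(y_j)$, then
$$
\eta_j-\eta=\nabla\psi_0(y_j)-\nabla\psi_0(y)+t(y_j-y).
$$
Nonperiodicity forces $y_j\ne y$, so only countably many $t$ allow a return. Fubini's theorem gives Assumption 2.

In a polyhedron, unfolding a periodic ray gives a product $\Psi$ of reflections with $\Psi x=x+L\theta$ and $d\Psi\,\theta=\theta$, where $L>0$ is its length. Then $L\theta=\lim\Psi^j(0)/j$. There are countably many $\Psi$, and hence countably many periodic directions. ∎

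## 4. Examples in a straight duct

Let $D=(0,1)^3$ be a single cell with $\Gamma_1=\{x_3=0\}$, $\Gamma_4=\{x_3=1\}$ and rigid sides. We use trilinear elements and take $\mu=1$. The variables separate, leaving linear elements for $\phi''+\omega^2\phi=0$ in the $x_3$ direction.

Consider the pair formed by the nodal value and the discrete flux divided by $\omega$. On an element of length $x/\omega$, this pair is carried from the right endpoint to the left by
$$
M(x)=\frac1{1+x^2/6}\begin{pmatrix}1-x^2/3&-x\\ x(1-x^2/12)&1-x^2/3\end{pmatrix}\in SL_2(\mathbb R). \tag{9}
$$
For $0<x<1$ this is a rotation with respect to the quadratic form $\mathrm{diag}(1-x^2/12,\,1)$. Its angle lies in $(0,\pi/2)$ and equals $x-x^3/24+O(x^5)$.

First take $g_K=1$ on $\Gamma_1$. Then $u_0=e^{ikx_3}$ and $X_0=1$. Every ray ends at its first hit, so Theorem 1(b) applies. By (9), the discrete pressure has a phase error of size $k^3h^2x_3/24$. If $Kh\to0$ and $K^3h^2\to\infty$, its relative $L^2$ error therefore tends to $\sqrt2$. So the theorem covers cases in which the computed pressure has no accuracy at all.

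The same example shows that quasi-uniformity cannot replace uniform refinement.

**Proposition 2.** *Let $g_K=1$ on $\Gamma_1$. For every $\delta\in(0,1/2)$ there are $K_n\to\infty$ and tensor-product meshes, with all edge lengths in $[\delta/(2K_n),\delta/K_n]$, on which $X_h\to0$ almost surely. Hence $\liminf\mathbb E|X_h-X_0|\ge1$, and the mean and $\mathrm{CVaR}_\beta$ cannot both converge to their exact values.*

*Proof.* Choose $s_j$ independently and uniformly from $\{\delta/2,\delta\}$. Put $K_n=s_1+\dots+s_n$, and use elements of lengths $s_j/K_n$ along the duct and a uniform grid across it. The boundary conditions give
$$
X_h=\big|M(\kappa s_n)^{T}\cdots M(\kappa s_1)^{T}e_1\big|^{-2}.
$$
We use Furstenberg's theorem [19, Chapter II, §4]. If bounded i.i.d. matrices in $SL_2(\mathbb R)$ generate an unbounded group with no invariant set of one or two lines, their products expand any fixed nonzero vector exponentially, almost surely.

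Here the two matrices preserve no common positive quadratic form, so the group is unbounded. A rotation through an angle in $(0,\pi/2)$ preserves no set of one or two lines. Thus, for each $\kappa$, $X_h\to0$ for almost every sequence $(s_j)$. By Fubini's theorem, one sequence works for almost every $\kappa$.

Finally, $0\le X_h\to0$ in probability implies $\mathrm{CVaR}_\beta[X_h]-\mathbb EX_h/(1-\beta)\to0$. The exact mean and CVaR both equal $1$. ∎

Returning rays can pollute the risk even on a uniform mesh.

**Proposition 3.** *There are a source satisfying Assumption 1 and uniform meshes with $K\to\infty$ and $Kh\to0$ such that, for every $\beta\in(0,1)$,*
$$
\lim\mathrm{CVaR}_\beta[X_h]<\lim\mathrm{CVaR}_\beta[X_0].
$$

*Proof.* With $j=\lfloor K/(10\pi)\rfloor$, take, near $\Gamma_1$,
$$
g_K=\sqrt2\cos(5\pi jy_1)+2\cos(3\pi jy_1)\cos(4\pi jy_2).
$$
Almost every emitted ray avoids the edges and hits $\Gamma_4$ infinitely often at one angle, so Assumption 1 holds. Let $K=10\pi j\to\infty$ and $K^3h^2\to1$.

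The two modes are orthonormal. Both have axial wavenumber $K\lambda$, where $\lambda=(\kappa^2-1/4)^{1/2}$. Solving the axial problem gives
$$
X_0=2\mathcal F(\kappa,K\lambda),\qquad \mathcal F(\kappa,\Theta)=\Big(1+\frac{\sin^2\Theta}{4\lambda^2}\Big)^{-1}.
$$
For $\omega\in\pi\mathbb N$, the interpolant of $\cos\omega y_1$ is a discrete Neumann eigenfunction with eigenvalue $\omega^2+\omega^4h^2/12+O(\omega^6h^4)$. Together with (9), this gives, uniformly in $\kappa$,
$$
X_h=\sum_{i=1}^2\mathcal F(\kappa,K\lambda-\phi_i)+o(1),\qquad \phi_i=\frac{c_i+\lambda^4}{24\lambda},\quad c_1=\frac{5^4}{10^4},\quad c_2=\frac{3^4+4^4}{10^4}.
$$
By the Riemann–Lebesgue lemma, $(\kappa,K\lambda\bmod\pi)$ converges in law to $(\kappa,\Theta)$, with $\Theta$ uniform and independent of $\kappa$. The bounded variables $\mathcal F_i=\mathcal F(\kappa,\Theta-\phi_i)$ have the same continuous law. The two limits in the statement are therefore $\mathrm{CVaR}_\beta[\mathcal F_1+\mathcal F_2]$ and $\mathrm{CVaR}_\beta[\mathcal F_1]+\mathrm{CVaR}_\beta[\mathcal F_2]$.

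CVaR is the largest conditional mean over events of probability $1-\beta$. Equality of the limits would thus force $\{\mathcal F_1>\alpha\}=\{\mathcal F_2>\alpha\}$ almost surely, where $\alpha<1$ is the common $\beta$-quantile. For fixed $\kappa$ these events are nonempty arcs centered at $\phi_1$ and $\phi_2$. They are proper arcs for a set of $\kappa$ of positive probability. Since $0<\phi_1-\phi_2<\pi$, they differ. ∎

## 5. Mathematical and numerical analyses

We use the standard facts on semiclassical operators and defect measures in [20]: boundedness, composition to leading order, changes of variables, and the existence of defect measures along subsequences.

Write $\|v\|_\hbar=\|v\|_{1,\hbar}$. For $h\le\hbar\le\epsilon\le1$, the following estimates hold on each element:
$$
\|v-I_hv\|_\hbar\le C(h/\hbar)\|v\|_{2,\hbar}, \tag{10}
$$
$$
\|\varphi v-I_h(\varphi v)\|_\hbar\le C(h/\epsilon)\|v\|_\hbar
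\quad\text{if }v\in V_h,\ \ |\partial^\alpha\varphi|\le C\epsilon^{-|\alpha|}\ (|\alpha|\le2). \tag{11}
$$
The second is superapproximation [21]. It follows from the first by subtracting a constant from $\varphi$ and using an inverse inequality. We also use the trace inequality $\hbar\|v\|^2_{L^2(\partial D)}\le C\|v\|_\hbar^2$, whose right side needs only a layer of width $\hbar$.

### 5.1. Passivity and averaging over the wavenumber

For $u=u_h(z)$, define
$$
Y(z)=a_z(u,I_hG),\qquad F(z)=\sqrt{\Re b}\;u|_{\Gamma_{\rm r}},\qquad E(z)=\Im z\,\big(\|u\|^2+|z|^{-2}\|\nabla u\|^2\big).
$$
The functions $Y$ and $F$ are holomorphic in the upper half-plane. Since $Y=a_z(u,u)$, we have the power balance
$$
\Re Y(z)=E(z)+\|F(z)\|^2. \tag{12}
$$
Let $\mathrm{Av}$ denote the average over $k\in[K,2K]$.

**Lemma 1.** *For $Kh\le1$ and $0\le\sigma\le K$,*

*(i) $\mathrm{Av}\,\Re Y(k+i\sigma)\le C\big(\|g_K\|_{1,1/K}+Kh\|g_K\|_{2,1/K}\big)^2$;*

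*(ii) $\mathrm{Av}\,\|F(k)-F(k+i\sigma)\|^2\le C\,\mathrm{Av}\,E(k+i\sigma)$.*

*Proof.* By the Poisson representation and Fatou's lemma, the boundary values of a nonnegative harmonic function $H$ on the upper half-plane satisfy
$$
\int_{|k-k_0|<t}H(k)\,dk\le2\pi t\,H(k_0+it).
$$
For (i), take $H=\Re Y(\cdot+i\sigma)$ and $k_0=t=K$. At $z=K+i(K+\sigma)$, the form $K^{-1}a_z$ is uniformly bounded and coercive in $\|\cdot\|_{1/K}$. Hence $\Re Y(z)\le CK\|I_hG\|_{1/K}^2$, and (10) gives (i).

For (ii), let $\sigma>0$ and $z_0=k_0+i\sigma$. By (12),
$$
H(z)=\Re Y(z)-2\Re\langle F(z),F(z_0)\rangle+\|F(z_0)\|^2=E(z)+\|F(z)-F(z_0)\|^2 .
$$
The first expression is harmonic, the second is nonnegative, and $H(z_0)=E(z_0)$. Harnack's inequality gives $H(k+i\sigma)\le CE(z_0)$ for $|k-k_0|<\sigma$. Combining this with the Poisson bound,
$$
\int_{|k-k_0|<\sigma}\|F(k)-F(k+i\sigma)\|^2dk\le C\sigma E(z_0).
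$$
Integration over $k_0\in[K,2K]$ gives (ii). ∎

### 5.2. Propagation of the discrete energy

Until Step 3 of the proof of Theorem 2, we replace $g_K$ by $\mathrm{Op}_{1/K}(q)g_K$ and $\nu$ by $q^2\nu$, where $q\in C_c^\infty(\mathcal H)$ and $0\le q\le1$. This preserves both assumptions. For real $\varphi\in C_c^\infty(\mathcal H)$, let $G^\varphi$ be the lift of $g^\varphi=\mathrm{Op}_{1/K}(\varphi)g_K$.

Consider sequences with
$$
K_n\to\infty,\quad k_n/K_n\to\kappa\in[1,2],\quad \sigma_n\to\sigma>0,\quad \xi_n\to\xi,\quad k_nh_n\to0 .
$$
We usually omit $n$, and write $z=k+i\sigma_n$, $\hbar=1/k$, $\delta=h/\hbar$ and $\zeta=\hbar z$. Let $u=\varrho_nu_h(z)$, where $\varrho_n\in(0,1]$ tends to $\varrho$ and $\varrho_n^2\Re Y(z)$ is bounded. Proposition 4 will show that $\varrho_n=1$ is allowed.

By (12), $\|u\|_\hbar$ and $\|u\|_{L^2(\Gamma_{\rm r})}$ are bounded. The form $B=-i\hbar\zeta a_z$ is uniformly bounded in $\|\cdot\|_\hbar$, and $B(u,v)=0$ for $v\in V_h^\circ$. Along a subsequence, $u$ has a defect measure $\mathcal M(dx\,d\theta)$ over the interiors of the cells.

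**Lemma 2.** *The measure $\mathcal M$ is carried by $|\theta|=1$, and $\theta\cdot\nabla_x\mathcal M+2\sigma\mathcal M=0$ inside each cell.*

*Proof.* In the reference coordinates of a cell, the volume part of $B$ is
$$
\int\big(\mathsf A\,\hbar\nabla u\cdot\hbar\nabla\bar v-\zeta^2\mathsf c\,u\bar v\big),
$$
where $\mathsf A$ is smooth and positive definite and $\mathsf c$ is the Jacobian. The symbol is $P(x,\rho)=\mathsf A\rho\cdot\rho-\mathsf c=\mathsf c(|\theta|^2-1)$. The defect measure in these coordinates is $\mathcal M/\mathsf c$.

Let $v$ be obtained from $u$ by a compactly supported microlocal cutoff. By (10), $B(u,v)=O(\delta)$, so $P\mathcal M=0$. For a smooth cutoff $\varphi$, (11) gives $B(u,\varphi u)=O(h)$. Therefore
$$
\lim\int\varphi\,\mathsf A\hbar\nabla u\cdot\hbar\nabla\bar u=\lim\int\varphi\,\mathsf c|u|^2=\int\varphi\,\mathsf A\rho\cdot\rho\;d\mathcal M/\mathsf c .
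$$
Thus $\hbar\nabla u$ loses no mass at infinite frequency, and quadratic expressions in $(u,\hbar\nabla u)$ converge to the corresponding moments of the measure.

Given $l\in\mathbb R^d$, choose $l_n\to l$ with $\hbar l_n\in h\mathbb Z^d$, taking $l_n=l$ if $h=0$. A superscript $l$ denotes evaluation at $x+\hbar l_n$. Inside a cell, this translation preserves finite element functions. For $w\in H^1$ and a real cutoff $\varphi$ whose support and its translate lie inside the cell, expansion gives
$$
\begin{aligned}
\frac1\hbar\Big[B(w,\varphi w^l)-\overline{B\big(w,(\varphi w)^{-l}\big)}\Big]
={}&\int\nabla\varphi\cdot\big(\bar w^l\mathsf A\,\hbar\nabla w-w\,\mathsf A^l\hbar\nabla\bar w^l\big)\\
&-\int\varphi\Big(\frac{\mathsf A^l-\mathsf A}\hbar\,\hbar\nabla w\cdot\hbar\nabla\bar w^l+\frac{\zeta^2\mathsf c-\bar\zeta^2\mathsf c^l}\hbar\,w\bar w^l\Big).
\end{aligned} \tag{13}
$$
For $w=u$, the left side is $O(\delta)$ by (11). In the limit,
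$$
\int e^{-il\cdot\rho}\big(2i\mathsf A\rho\cdot\nabla\varphi-\varphi\,l\cdot\nabla_xP-4i\sigma\mathsf c\varphi\big)\,d\mathcal M/\mathsf c=0 .
$$
This says that $\int(\{P,\Phi\}-4\sigma\mathsf c\Phi)\,d\mathcal M/\mathsf c=0$ for $\Phi=\varphi e^{-il\cdot\rho}$. By density, it holds for all test functions $\Phi$. On $P=0$, the Hamiltonian vector field of $P$ is $2\mathsf c\,\theta\cdot\nabla_x$ in physical coordinates, which proves the claim. ∎

On the segments issuing from $\Sigma$, Lemma 2 gives $\mathcal M=e^{-2\sigma t}dt\,df(\omega)$. Here $t$ is arc length and $f\ge0$ is a Radon measure on $\Sigma$, the *departing flux*. On segments that arrive transversally at a face, we similarly have $\mathcal M=e^{2\sigma t}dt\,df^-$, with $t$ the distance to the arrival point. We regard the *arriving flux* $f^-$ as a measure on $\Sigma$ by labeling each arrival with the direction in which it continues. Then
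$$
f^-\ge\mathcal B_*\big(e^{-2\sigma\ell}f|_{\Sigma'}\big). \tag{14}
$$

**Lemma 3.** *Along a subsequence there is $r\in L^2(\nu_\kappa)$, with $|r|^2\nu_\kappa\le f^-$, such that*
$$
f=\tau f^-+(\varrho^2-2\varrho\,\Re r)\,\nu_\kappa, \tag{15}
$$
$$
\liminf\int_{\Gamma_j}\Re b\,|u|^2\ge\int\mathbf 1_{\Gamma_j}(1-\tau)\,df^-\qquad(j=2,4), \tag{16}
$$
$$
a_z(u,I_hG^\varphi)\to\int\varphi\,(\varrho-2r)\,d\nu_\kappa . \tag{17}
$$

*Proof.* By a partition of unity and a diagonal argument, it suffices to work near one point $x_0$ of a face and one tangential covector $\eta_0$ of physical length less than $1$.

*Step 1: localization within the finite element space.* Compose the maps of the adjacent cells with lattice-preserving affine maps. This gives continuous, piecewise smooth coordinates $(y,t)$ in which the face is $t=0$. At a boundary face only $t>0$ occurs. In this proof $(y,t)$ are these coordinates, and $\rho=(\eta,\lambda)$ are the dual variables.

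On each side, the mesh is the restriction of an $h\mathbb Z^d$-periodic mesh, and the tangential lattices of the two sides agree. Extend the mesh periodically in $y$. Extend the coefficients by evaluating them at $(\iota(y),t)$, where $\iota$ is smooth, takes values near $x_0$, is the identity near $x_0$, and is constant for large $y$. For small $t$ and for $\eta$ in a small ball $\mathcal U$ about $\eta_0$, the equation $P=0$ has two simple real roots $\lambda_\pm$. We label them so that $\pm\partial_\lambda P>0$.

Choose real $q_0,q_1\in C_c^\infty(\mathcal U)$, with $q_0=1$ near $\eta_0$ and $q_1=1$ on the support of $q_0$. Choose a real cutoff $\phi$ equal to $1$ near $x_0$ and supported where the coefficients are unchanged. Let $\Pi$ be the semiclassical Fourier multiplier in $y$ with symbol $\sum_{j\in\mathbb Z^{d-1}}q_0(\eta+2\pi j/\delta)$.

By Poisson summation, $\Pi$ is a sum of translations by $hj$, with weights $c_j=\delta^{d-1}\check q_0(\delta j)$. These satisfy $\sum|c_j|(1+|\delta j|)^L\le C_L$ for every $L$. For $h=0$ take $\Pi=\mathrm{Op}_\hbar(q_0)$, and replace the sums by integrals. The operator $\Pi$ is self-adjoint, commutes with $I_h$, and preserves $V_h$ and $V_h^\circ$.

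Put $w=\Pi I_h(\phi u)$. Then $\|w\|_\hbar\le C$, and $w=O(\hbar^\infty)$ outside a fixed compact set. Moreover,
$$
|B(w,v)|\le C\hbar\|v\|_\hbar\qquad\forall v\in V_h^\circ. \tag{18}
$$
Indeed, moving a translation by $hj$ from one argument of $B$ to the other costs $O(|hj|)$, and $\sum|c_j||hj|\le C\hbar$. Moving $\phi$ costs $O(\hbar)$. Inserting or removing $I_h$ costs $O(h)$, by (11).

The spectrum of $w(\cdot,t)$ lies in $\operatorname{supp}q_0+2\pi\delta^{-1}\mathbb Z^{d-1}$. Hence
$$
\mathrm{Op}_\hbar(q_1)w=\mathrm{Op}_\hbar(q_0)I_h(\phi u),\qquad
\|(1-\mathrm{Op}_\hbar(q_1))w(\cdot,t)\|\le C\delta\|\hbar\nabla_yw(\cdot,t)\| . \tag{19}
$$
Define the largest normalized layer norm
$$
N=\sup_{t_0}\ \hbar^{-1/2}\|w\|_{\hbar,\{|t-t_0|<\hbar\}} .
$$
Steps 2 and 3 assume that $N$ is bounded, and Step 4 proves that it is.

*Step 2: the profile in a layer.* Let $t_n=0$, or let $t_n\to t_*$ with fixed sign and $|t_n|/\hbar\to\infty$. In the first case put $t_*=0$. Set $U(s)=w(\cdot,t_n+\hbar s)$. On bounded $s$-intervals, $U$, $\partial_sU$ and $\hbar\nabla_yU$ are bounded in $L^2$. So the maps $s\mapsto U(s)\in L^2(\mathbb R^{d-1})$ are locally bounded and equicontinuous.

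Consider bounded sequences in $L^2(\mathbb R^{d-1})$ modulo sequences tending to zero. Let $\mathcal X$ be the closed subspace fixed by $\mathrm{Op}_\hbar(q_1)$. By (19) and equicontinuity, $U(s)\in\mathcal X$ for each $s$. A smooth symbol $\varphi$ on $\mathbb R^{d-1}\times\mathcal U$, independent of $y$ for large $y$, acts on $\mathcal X$ by $\mathrm{Op}_\hbar(q_1\varphi)$. By the composition formula, this action is multiplicative and commutative.

Test (18) with $I_hv$, where $v=\psi(s)v_0(y)$. Here $v_0$ is any $L^2$-bounded sequence with spectrum in $\mathcal U$. The function $\psi$ is continuous, compactly supported and smooth up to the face from each side. It vanishes at the face if the face lies in $\Gamma_1$. By (10) and the bound on $N$,
$$
\hbar^{-1}B(w,v)=O(\hbar^{1/2}+\delta).
$$
Move the derivatives onto $v$ and freeze the coefficients at $t_*$. Since $v_0$ is arbitrary, $U$ is a weak $\mathcal X$-valued solution of $P(y,t_*,\eta,-i\partial_s)U=0$. When $t_n=0$, it also satisfies the transmission or natural boundary condition contained in $B$.

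On each side the coefficients are constant in $s$, bounded and commuting, and the leading one is invertible. The equation can therefore be solved as in the scalar case:
$$
U(s)=e^{is\lambda_+}\alpha_++e^{is\lambda_-}\alpha_-,\qquad\alpha_\pm\in\mathcal X. \tag{20}
$$
By equicontinuity, the error implicit in (20) tends to zero locally uniformly in $s$.

At an interior face, the frozen problem is the pull-back of $-\Delta-1$ under a continuous piecewise linear map. Its solutions are pulled-back plane waves, so the amplitudes $\alpha_\pm$ are the same on both sides. At a boundary face outside $\Gamma_1$, the boundary condition reads $\cos\vartheta\,(\alpha_--\alpha_+)=b(\alpha_++\alpha_-)$. That is, $\alpha_+=R\alpha_-$, with $R=1$ on rigid walls.

*Step 3: comparison of fluxes at two scales.* We work on the side $t>0$, with $t_n\geq 0$; the other side is symmetric. Fix $l\in\mathbb R^d$, a real $\varphi\in C_c^\infty(\mathbb R^{d-1})$, and a real $\psi\in C_c^\infty(1,2)$ with integral $1$. Put $\psi_\epsilon(t)=\epsilon^{-1}\psi((t-t_n)/\epsilon)$ and
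$$
\mathcal J(\epsilon)=\int\psi_\epsilon(t)\varphi(y)\;e_d\cdot\big(\bar w^l\mathsf A\,\hbar\nabla w-w\,\mathsf A^l\hbar\nabla\bar w^l\big).
$$
Let $L>|l|+1$, and fix a small $\epsilon$. Apply (13) with the cutoff $\varphi(y)\chi(t)$, where $\chi$ has compact support and $\chi'=\psi_{L\hbar}-\psi_\epsilon$. The terms containing $\chi'$ give $\mathcal J(L\hbar)-\mathcal J(\epsilon)$.

On the left of (13), interpolate the test functions and use (18). By (11), the interpolation errors contribute $O(\delta N^2)$ from the thin layer and $O(\delta/\epsilon)$ from elsewhere. The remaining terms on the right have bounded coefficients. Thus, with $C$ independent of $\epsilon$,
$$
|\mathcal J(L\hbar)-\mathcal J(\epsilon)|\le C\|w\|_{\hbar,\{t_n<t<t_n+3\epsilon\}}+o(1). \tag{21}
$$

We may insert (20) into $\mathcal J(L\hbar)$: replace the undifferentiated factor, integrate by parts, and then replace the other factor. The cross terms cancel, because $\partial_\lambda P$ takes opposite values at $\lambda_+$ and $\lambda_-$. Along a subsequence,
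$$
\mathcal J(L\hbar)\to i\int\varphi\,e^{-il\cdot\rho}\,d(\mathcal N_+-\mathcal N_-). \tag{22}
$$
Here $\mathcal N_\pm$ is $|\partial_\lambda P|$ times the defect measure of $\alpha_\pm$, placed on the sheet $\lambda=\lambda_\pm$.

*Step 4: $N$ is bounded.* Suppose that $N\to\infty$, and divide $w$ by $N$. Then (18), the estimate in (19), and Steps 2 and 3 remain valid, and now $\|w\|_\hbar\to0$. Choose layers with normalized norm at least $1/2$, centered at $t_n$. If $t_n/\hbar$ is bounded along a subsequence, replace $t_n$ by $0$ and widen the layers by a fixed factor.

By (21) and (22), $\mathcal N_+=\mathcal N_-$. These measures live on disjoint sheets, so both vanish. The sequences $\alpha_\pm$ inherit from $U$ their localization to a compact set in $(y,\eta)$. Hence $\alpha_\pm=0$ in $\mathcal X$, and $U(s)\to0$ locally uniformly in $s$.

Let $\chi$ be a cutoff at scale $\hbar$ equal to $1$ on the chosen layer. Put $w_D=N^{-1}\varrho_n\Pi I_h(\phi G)$ if the face lies in $\Gamma_1$, and $w_D=0$ otherwise. Then $w-w_D\in V_h^\circ$ and $\|w_D\|_\hbar=o(\hbar^{1/2})$. Testing (18) with $I_h(\chi^2(w-w_D))$ and using (11) gives $B(w,\chi^2w)=o(\hbar)$.

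Every term of $B(w,\chi^2w)$ containing an undifferentiated factor $w$ is $o(\hbar)$. It follows that $\|\chi\hbar\nabla w\|^2=o(\hbar)$ as well. This contradicts the choice of the layers.

*Step 5: identification of the fluxes.* Return to the original $w$ and take $t_n=0$. By Step 4, the right side of (21) is at most $C\sqrt\epsilon+o(1)$. By (19), the defect measure of $w$ in $t>0$ is $q_0^2\phi^2\mathcal M/\mathsf c$. Also $\partial_\lambda P=2\mathsf c\,\dot t$, where $\dot t$ is the derivative of $t$ along the unit-speed ray. Thus
$$
\lim_n\mathcal J(\epsilon)=2i\int\psi_\epsilon(t)\,\dot t\,\varphi\,e^{-il\cdot\rho}q_0^2\phi^2\,d\mathcal M .
$$
As $\epsilon\to0$, the measure $\psi_\epsilon\dot t\,\mathcal M$ tends, on the support of $q_0\phi$, to the departing flux minus the arriving flux on this side. The factor $\mathsf c|\dot t|$ equals $\cos\vartheta$ times the surface Jacobian.

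Compare this with (22), in the region where $q_0=\phi=1$. The departing and arriving fluxes are $\cos\vartheta$ times the defect measures of $\alpha_+$ and $\alpha_-$, taken with respect to physical surface measure. On the side $t<0$ the roles of $\alpha_\pm$ are exchanged. With Step 2, this proves (15) away from $\Gamma_1$.

At a boundary face, (19), (11) and the trace inequality give
$$
\alpha_++\alpha_-=\mathrm{Op}_\hbar(q_0)(\phi u|_{t=0})\quad\text{in }\mathcal X .
$$
Over $\Gamma_{\rm r}$ the left side is $(1+R)\alpha_-$. The identity $\Re b\,|1+R|^2=\cos\vartheta\,(1-|R|^2)$ then gives (16).

Over $\Gamma_1$ we obtain $\alpha_+=\varrho g_K-\alpha_-$ microlocally. By the Cauchy–Schwarz inequality, $\cos\vartheta$ times the joint defect measure of $(\alpha_-,g_K)$ has the form $r\nu_\kappa$, with $|r|^2\nu_\kappa\le f^-$. Expanding the measure of $\alpha_+$ gives (15).

For (17), let $\varphi$ be supported in the interior of the region where $q_0=\phi=1$. Only the trace on $\Gamma_1$ matters in $a_z(u,I_hG^\varphi)$, so we may use the lift $G'=g^\varphi(y)\chi_0(t/\hbar)$. We have $\Pi G'=G'+O(\hbar^\infty)$ in $H^2$, and $\|G'\|_{2,\hbar}=O(\hbar^{1/2})$. Moving $\Pi$ as in Step 1, and then using (10) and Step 4, gives
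$$
B(u,I_hG')=B(w,I_hG')+O(\hbar^{3/2})=B(w,G')+o(\hbar).
$$
Green's formula for the profile (20) now yields
$$
a_z(u,I_hG')=\frac{i}{\hbar\zeta}B(w,G')+o(1)=\big\langle\cos\vartheta\,(\alpha_+-\alpha_-),g^\varphi\big\rangle_{L^2(\Gamma_1)}+o(1).
$$
Since $\alpha_+-\alpha_-=\varrho g_K-2\alpha_-$ microlocally, this is (17). That formula also shows that the locally defined densities $r$ agree on overlaps. ∎

### 5.3. The global power balance

We have no propagation law at edges or at tangential hits. None is needed, because the regular rays will account for all of the injected power.

For functions on $\Sigma$, put $\mathcal L\varphi=\mathbf 1_{\Sigma'}e^{-2\sigma\ell}(\tau\varphi)\circ\mathcal B$. The fractions of power lost in one step, to the volume and to $\Gamma_j$, are
$$
\pi_0=1-e^{-2\sigma\ell},\qquad \pi_j=\mathbf 1_{\Sigma'}e^{-2\sigma\ell}\big(\mathbf 1_{\Gamma_j}(1-\tau)\big)\circ\mathcal B\quad(j=2,4).
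$$
Let $T_j^\sigma=\sum_{i\ge0}\mathcal L^i\pi_j$. On $\Sigma'$ we have $\pi_0+\pi_2+\pi_4=1-\mathcal L1$. Hence $T_0^\sigma+T_2^\sigma+T_4^\sigma=1$ on absorbed rays, for every $\sigma\ge0$. By monotone convergence, $T_4^\sigma\to T$ and $T_0^\sigma\to0$ on these rays as $\sigma\to0$.

**Proposition 4.** *Along every sequence of Section 5.2, $\Re Y(z)$ is bounded, so we may take $\varrho_n=1$. Then $\|r\|_{L^2(\nu_\kappa)}\le C_\kappa(\sigma)$, where $C_\kappa(\sigma)$ decreases to $0$ as $\sigma\to\infty$.*

*Suppose that $\nu_\kappa$-almost every ray is absorbed, and put $\nu^r=(1-2\Re r)\nu_\kappa$. Along the subsequence of Lemma 3,*
$$
W_h(z)\to\int T_4^\sigma\,d\nu^r,\qquad \lim E(z)=\lim2\sigma\|u\|^2=\int T_0^\sigma\,d\nu^r. \tag{23}
$$
*If there is also a set $S$ as in Assumption 2, then $r=0$.*

*Proof.* If $\varphi=1$ near the support of $q$, then $G^\varphi=G+O(\hbar^\infty)$, so (17) applies to $G$. Suppose that $\Re Y\to\infty$, and take $\varrho_n=(\Re Y)^{-1/2}$. Then $1=\varrho_n\Re a_z(u,I_hG)\to0$, which is impossible.

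With $\varrho_n=1$, (17) gives $\Re Y\to\nu^r(\Sigma)$. Let $|\mathcal M|$ be the total mass of $\mathcal M$. Both $\|u\|^2$ and $\|\hbar\nabla u\|^2$ have lower limit at least $|\mathcal M|$. The support of $\nu_\kappa$ is compact in $\Sigma$, so the segments arriving there have length at least some $\ell_0>0$. Therefore
$$
(e^{2\sigma\ell_0}-1)\|r\|^2\le2\sigma|\mathcal M|\le\nu^r(\Sigma)\le\nu_\kappa(\Sigma)+2\nu_\kappa(\Sigma)^{1/2}\|r\| .
$$
This gives the bound on $r$.

By (14) and (15), every bounded Borel $\varphi\ge0$ satisfies
$$
\int\varphi\,df\ge\int\varphi\,d\nu^r+\int\mathcal L\varphi\,df .
$$
Iterate and discard the nonnegative remainder. Dominated convergence for the finite signed measure $\nu^r$ gives $\int\pi_j\,df\ge\int T_j^\sigma\,d\nu^r$. Using (14) and (16), we obtain
$$
2\sigma|\mathcal M|\ge\int\pi_0\,df\ge\int T_0^\sigma d\nu^r,\qquad
\liminf\int_{\Gamma_j}\Re b\,|u|^2\ge\int T_j^\sigma d\nu^r\quad(j=2,4).
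$$
These give lower bounds for all the terms on the right of (12). The bounds add up to $\nu^r(\Sigma)$, which is the limit of the left side. Hence each term converges to its bound. This proves (23) and shows that $2\sigma|\mathcal M|=\int T_0^\sigma d\nu^r$.

Finally, we may assume that $S$ consists of absorbed rays leaving $\Gamma_1$. Let $\mathcal O$ be the union of their orbits, without the terminal points of rays that end. The same iteration gives
$$
\int\mathbf 1_{\mathcal O}\pi_0\,df\ge\int T_0^\sigma d\nu^r=2\sigma|\mathcal M|.
$$
Thus $\mathcal M$ is carried by the segments issuing from $\mathcal O$. None of them arrives at $S$. So $f^-(S)=0$, and $|r|^2\nu_\kappa\le f^-$ forces $r=0$. ∎

### 5.4. Proofs of the theorems

*Proof of Theorem 2.*

*Step 1: a fixed shift $\sigma>0$.* Proposition 4 applies to every choice of $k_n$ for which $k_n/K_n$ converges in $[1,2]$. Hence, for each fixed $L$, $\Re Y(k+i\sigma)$ is bounded uniformly for $k\in[K_n,2K_n+L]$ and large $n$. Under both assumptions, (23) with $r=0$ and bounded convergence give
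$$
W_h(K\kappa+i\sigma)\to\int T_4^\sigma d\nu_\kappa,\qquad E(K\kappa+i\sigma)\to\int T_0^\sigma d\nu_\kappa \tag{24}
$$
strongly in $L^1(1,2)$.

We show that (24) holds weakly under Assumption 1 alone. Fix a $\kappa$ for which $\nu_\kappa$-almost every ray is absorbed, and put $z=K\kappa+z'$. The functions $z'\mapsto a_z(u_h(z),I_hG^\varphi)$ are holomorphic for $\Im z'>0$. They are locally uniformly bounded, because Lemma 3 applies to every sequence $z'_n$ converging in that half-plane.

By Montel's theorem, along a subsequence they converge locally uniformly for a countable dense set of $\varphi$. Formula (17) then determines $r=r(z')$ for every $z'$, so (23) holds at every $z'$ along this one subsequence. The function $r(\cdot)$ is locally bounded and weakly holomorphic, and hence holomorphic, with values in $L^2(\nu_\kappa)$.

For $L>\sigma^2$, apply Cauchy's theorem on the rectangle $[0,L]\times[\sigma,\sqrt L]$. This gives
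$$
\Big\|\frac1L\int_0^Lr(x+i\sigma)\,dx\Big\|\le C_\kappa(\sqrt L)+\frac{2C_\kappa(\sigma)}{\sqrt L}.
$$
The bound is independent of the subsequence and tends to $0$ as $L\to\infty$. By (23),
$$
\lim_{L\to\infty}\limsup_n\Big|\frac1L\int_0^LW_h(K\kappa+x+i\sigma)\,dx-\int T_4^\sigma d\nu_\kappa\Big|=0,
$$
and the same holds for $E$ with $T_0^\sigma$.

Now integrate against a bounded function of $\kappa$, using dominated convergence. For fixed $L$, the average in $x$ only translates $\kappa$ by $x/K\to0$. Translations are continuous in $L^1$, so this average changes the integral by $o(1)$. This proves the weak form of (24).

*Step 2: removal of the shift.* By Lemma 1(ii) and (24),
$$
\limsup_n\mathrm{Av}\,\|F(k)-F(k+i\sigma)\|^2\le C\int_1^2\!\!\int T_0^\sigma\,d\nu_\kappa\,d\kappa .
$$
The right side tends to $0$ with $\sigma$, by Assumption 1. Lemma 1(i) and the Cauchy–Schwarz inequality then give
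$$
\lim_{\sigma\to0}\limsup_n\mathrm{Av}\,|W_h(k)-W_h(k+i\sigma)|=0.
$$
Since $T_4^\sigma\to T$, the theorem follows for the localized source.

*Step 3: removal of the localization.* Return to the original $g_K$ and $\nu$. Choose $q$ with $\int_{\mathcal H}(1-q)^2d\nu<\epsilon$. The difference between the original and localized solutions has boundary data
$$
g'_K=\chi_1\big(g_K-\mathrm{Op}_{1/K}(q)g_K\big),
$$
where $\chi_1(y)$ is any smooth cutoff equal to $1$ on $\Gamma_1$. By (5),
$$
\lim_{K\to\infty}\|g_K'\|_{1,1/K}^2=\int\chi_1^2(1-q)^2(1+|\eta|^2)\,d\nu .
$$
This is at most $3\epsilon$ when $\chi_1$ is close enough to the indicator of $\Gamma_1$. Also $\|g_K'\|_{2,1/K}$ is bounded and $Kh\to0$.

Apply Lemma 1(i) with $\sigma=0$ to $g_K'$ and to $g_K$. It shows that localization changes $W_h(K\kappa)$ by at most $C\sqrt\epsilon+o(1)$ in $L^1(1,2)$. It changes $W_*$ by at most $\int_{\mathcal H}(1-q^2)d\nu\le C\sqrt\epsilon$. Let $\epsilon\to0$. ∎

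*Proof of Theorem 1.* For a function $\Phi$ of $\kappa$, the expectation $\mathbb E[|\mu|^2\Phi(\kappa)]$ is the integral of $\Phi$ against a fixed bounded weight. Suppose that (a), or the first inequality in (b), fails. Then it fails for some $\varepsilon$ along a sequence with $K_nh_n\to0$ and $\xi_n\to\xi$.

If $K_n\to\infty$ along a subsequence, apply Theorem 2 once with $h_n$ and once with $h=0$. The two limits agree, which is a contradiction.

Otherwise $K_n$ is bounded and $h_n\to0$. The lifts are bounded in $H^2(D)$, and problem (1) is uniquely solvable and satisfies a Gårding inequality. Schatz's argument [22] gives $u_h-u_0\to0$ in $H^1(D)$, uniformly over the compact range of $(k,\xi)$. This is again a contradiction.

The remaining inequalities in (b) follow from (4), applied uniformly in $\xi$. ∎

*Proof of Theorem 3.* For a localized source, (23) with $r=0$ gives
$$
2\sigma\|u_h(K\kappa+i\sigma)\|^2\to\int T_0^\sigma d\nu_\kappa\quad\text{in }L^1(1,2).
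$$
Since $\sigma\|u_h\|^2\le\Re Y$, Lemma 1(i) removes the localization as in Step 3 above. The proof of Theorem 1 then gives the first assertion.

For the second, let $z=k+i\sigma$ and $v=u_0(z)-u_0(k)$. Then
$$
\Delta v+k^2v=(k^2-z^2)u_0(z)\ \text{ in }D,\qquad \partial_nv-ikbv=-\sigma b\,u_0(z)\ \text{ on }\partial D\setminus\Gamma_1 .
$$
By (8), $\|v\|\le C\sigma(\|u_0(z)\|+\|F(z)\|)$. Lemma 1(i) gives $\mathrm{Av}\,\|u_0(z)\|^2\le C/\sigma$ and $\mathrm{Av}\,\|F(z)\|^2\le C$. Hence $\mathrm{Av}\,\|v\|^2\le C\sigma$. The case $\sigma=1$ shows that $\mathrm{Av}\,\|u_0(k)\|^2\le C$. The Cauchy–Schwarz inequality now gives $\mathbb E|Z_0^\sigma-Z_0^0|\le C\sqrt\sigma$. ∎

## 6. Concluding remarks

With a random wavenumber and uniformly refined meshes, a fixed number of points per wavelength gives the expected radiated noise whenever almost every emitted ray is regular and absorbed. If these rays also do not return to the source in phase space, it gives the CVaR and a nearly optimal liner as well. The computed pressure may have no accuracy in this regime, and no continuous or discrete stability bound is needed. Propositions 2 and 3 exhibit two mechanisms of failure: scattering by an irregular mesh, and numerical splitting of coincident resonances.

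The threshold $c$ is obtained by compactness, so the theorems do not say what accuracy ten points per wavelength deliver. We have not checked the ray conditions for the particular nacelle of [1], and we have not estimated its reduced-order or sampling errors. For the interior energy, the result uses a complex shift and the stability bound (8). The unshifted discrete interior energy is not covered.
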